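\documentclass{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\def\N{\mathbb N}
\def\R{\mathbb R}
\def\S{\mathbb S}
\providecommand{\norm}[1]{\left\lVert#1\right\rVert}
\providecommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\ip}[2]{\left\langle #1, #2 \right\rangle}
\DeclareMathOperator*{\Argmin}{argmin}
\DeclareMathOperator{\Fix}{\mathcal{F}}
\DeclareMathOperator{\Diam}{diam}
\DeclareMathOperator{\Lip}{Lip}
\newcommand{\CAT}{\textup{CAT}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks
\title[Iterates of firmly vicinal mappings]
{Sharp Lipschitz bounds for the iterates of firmly vicinal mappings in admissible CAT(1) spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
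\begin{document}
\begin{abstract}
We determine, up to an absolute constant factor, how large the local
Lipschitz constant of the $n$th iterate of a firmly vicinal mapping can be
in a $\CAT(1)$ space in which all distances are less than $\pi/2$.
At each point it is $O(n^{1/4})$, and we construct mappings on closed convex
subsets of a Hilbert sphere for which it has exactly this order.
For mappings with a fixed point and for resolvents of convex functions,
it is bounded in $n$.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

In this paper, we study how far the iterates of a firmly vicinal mapping
in the sense of Kohsaka~\cite{Kohsaka} can be from nonexpansive mappings.
We first bound their local Lipschitz constants in admissible $\CAT(1)$ spaces,
that is, $\CAT(1)$ spaces in which every distance is less than $\pi/2$.
We then construct mappings which attain the bound, up to an absolute factor,
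for all iterates at once. The worst-case growth turns out to be the fourth
root of the number of iterations.

In a Hadamard space, the resolvent of a proper lower semicontinuous convex
function is nonexpansive; see~\cite{Bacak}. Hence the proximal point algorithm
never enlarges an error in the initial point. In positive curvature this fails
already for metric projections.

In 2016, Kimura and Kohsaka~\cite{KK16} defined the resolvent of a proper lower
semicontinuous convex function $f$ on an admissible complete $\CAT(1)$ space
$X$ by
\begin{align}\label{eq:resolvent}
 R_fx=\Argmin_{y\in X}\bigl\{f(y)+\tan d(y,x)\sin d(y,x)\bigr\}.
\end{align}
They proved that $T=R_f$ satisfies
\begin{align}
\begin{split}\label{eq:fv}
 &\bigl(C_x^2(1+C_y^2)C_y+C_y^2(1+C_x^2)C_x\bigr)\cos d(Tx,Ty)\\
 &\quad\geq C_x^2(1+C_y^2)\cos d(Tx,y)+C_y^2(1+C_x^2)\cos d(Ty,x)
\end{split}
\end{align}
for all $x,y\in X$, where $C_z=\cos d(Tz,z)$.
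Kohsaka~\cite{Kohsaka} called the mappings satisfying~\eqref{eq:fv} firmly
vicinal. For such a mapping with a fixed point, he
showed~\cite[Lemma~3.2 and Theorem~4.5]{Kohsaka} that it is
quasi-nonexpansive and asymptotically regular and that every orbit
is $\Delta$-convergent to a fixed point.

These results compare an orbit with a fixed point. It is natural to ask how
much of them survives when one compares two arbitrary orbits, or when there
is no fixed point. Metric projections are known to be Lipschitz continuous if
$\Diam(X)<\pi/2$; see Pi\c{a}tek~\cite{Piatek} and Ariza-Ruiz,
Fern\'andez-Le\'on, L\'opez-Acedo, and Nicolae~\cite{AFLN}.
Lauster and Luke~\cite{LL} obtained estimates of almost nonexpansive type,
relative to minimizers, for proximal mappings with a power of the distance as
the penalty. We are not aware of an earlier Lipschitz estimate for the iterates
of firmly vicinal mappings. Note that a Lipschitz constant $L>1$ for $T$
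gives only the bound $L^n$ for $T^n$.

Our answer is as follows. Let $T$ be a firmly vicinal self-mapping of an
admissible $\CAT(1)$ space and $\Lip(T^n;x)$ the local Lipschitz constant of
$T^n$ at $x$. Let $a=d(x,Tx)$ and let $r$ be the distance from $x$ to the
fixed point set, with $r=\pi/2$ and $\sec r=\infty$ if this set is empty. Put
\begin{align}\label{eq:gamma}
 \gamma_n=\frac32\bigl(1-3^{-n}\bigr),\qquad
 \ell(a)=\log_3(1+\log\sec a),
\end{align}
and
\begin{align}\label{eq:Phi}
 \Phi_n(a)=(\sec a)^{\gamma_n}\Bigl(1+a^2\bigl(n-\ell(a)\bigr)_+\Bigr)^{1/4}.
\end{align}
We prove that there is an absolute constant $K$ such that
\begin{align*}
 \Lip(T^n;x)\leq\min\{\sec r,\,K\Phi_n(a)\}
\end{align*}
for all $n$. Conversely, whenever $0<a<r\leq\pi/2$, we construct a firmly
vicinal mapping $T$ on an admissible complete $\CAT(1)$ space and a point $x$
with these values of $a$ and $r$ such that
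\begin{align*}
 \Lip(T^n;x)\geq K^{-1}\min\{\sec r,\,\Phi_n(a)\}
\end{align*}
for all $n$. We also obtain the explicit estimate
\begin{align}\label{eq:explicit}
 \Lip(T^n;x)\leq\Bigl(\frac{1+\cos^2a}{2\cos^3a}\Bigr)^{1/2}(\pi n)^{1/4},
\end{align}
in which $\pi$ cannot be replaced by any smaller number.
On the other hand, resolvents of convex functions satisfy
$\Lip(R_f^n;x)\leq6(\sec a)^{\sqrt2}$ for all $n$.
Thus both the growth $n^{1/4}$ and the limiting exponent $3/2$ separate
firmly vicinal mappings from the resolvents on which they were modeled.
We do not claim that the exponent $\sqrt2$ is optimal.

The upper bound comes from a two-index recursive inequality for the distances
between the points of an orbit. Recursions of this kind were used by
Suzuki~\cite{Suzuki} for mappings of nonspreading type, and by Baillon and
Bruck~\cite{BB} and Cominetti, Soto, and Vaisman~\cite{CSV} for the
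Krasnosel'ski\u{\i}--Mann iteration. The idea of solving such a recursion by
means of sums of independent random variables appears in~\cite{CSV}.
Our examples are normalized resolvents of the operator $d/dt$ on cones of
nonnegative functions. Resolvents of skew operators are familiar worst cases
for the proximal point algorithm in Hilbert spaces~\cite{GY}, and the positive
part of a Hilbert sphere is a standard example of a $\CAT(1)$ space of
diameter and radius $\pi/2$; see~\cite[Example~3.1]{BL}.

The remaining sections are arranged in the following way.
Section~\ref{sec:pre} collects notation and known facts.
In Section~\ref{sec:cont}, we prove a sharp two-point inequality for firmly
vicinal mappings and for the limits of their iterates;
see Theorems~\ref{thm:two-point} and~\ref{thm:limit}.
In Section~\ref{sec:upper}, we prove the upper bounds;
see Theorems~\ref{thm:upper} and~\ref{thm:resolvent}.
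In Section~\ref{sec:lower}, we construct the examples;
see Theorem~\ref{thm:lower}.
In Section~\ref{sec:kappa}, we restate the main result for an arbitrary
positive curvature bound.

\section{Preliminaries}\label{sec:pre}

We write $\N=\{1,2,\dots\}$ and $t_+=\max\{t,0\}$. The notation $A\lesssim B$
means that $A\leq KB$ with an absolute constant $K$.
The fixed point set of a self-mapping $T$ of a metric space $X$ is written
$\Fix(T)$. The local Lipschitz constant $\Lip(T;x)$ is the infimum of all
$L\geq 0$ such that $T$ is $L$-Lipschitz on some neighborhood of $x$.

We refer to Bridson and Haefliger~\cite{BH} for $\CAT(1)$ spaces.
The unit sphere $S_H$ of a real Hilbert space $H$, with the metric
$\arccos\ip{x}{y}$, is a complete $\CAT(1)$ space, and so is its intersection
with a closed convex cone. The unit sphere of $\R^3$ is written $\S^2$.
If a sequence $\{x_n\}$ is $\Delta$-convergent to $p$, then $p$ minimizes
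$z\mapsto\limsup_nd(x_n,z)$. We use no other property of
$\Delta$-convergence.

Let $X$ be an admissible $\CAT(1)$ space, let $x,u,v\in X$, and put
$\delta=d(u,v)$. If $z_s$ is the point of the geodesic from $u$ to $v$
with $d(u,z_s)=s$, then comparison with $\S^2$ gives
\begin{align}\label{eq:comparison}
 \cos d(x,z_s)\sin\delta\geq\cos d(x,u)\sin(\delta-s)+\cos d(x,v)\sin s.
\end{align}
We also need the four-point property of $\CAT(1)$ spaces, which does not
require completeness.

\begin{lemma}[{See~\cite[II.1.10 and II.1.11]{BH}}]\label{lem:four}
Let $x,u,v,y$ be points of an admissible $\CAT(1)$ space. Then there are
$\bar x,\bar u,\bar v,\bar y\in\S^2$ such that the sides
$\bar x\bar u$, $\bar u\bar v$, $\bar v\bar y$, $\bar y\bar x$ have lengths
$d(x,u)$, $d(u,v)$, $d(v,y)$, $d(y,x)$ and the diagonals
$\bar x\bar v$, $\bar y\bar u$ have lengths at least $d(x,v)$, $d(y,u)$,
respectively.
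\end{lemma}

For $0<c\leq1$, we put
\begin{align*}
 \lambda(c)=1+\frac1{c^2}\quad\textrm{and}\quad
 \mu(c)=\frac1{c\lambda(c)}=\frac{c}{1+c^2}.
\end{align*}
The function $\mu$ is increasing and $c/2\leq\mu(c)\leq\min\{c,1/2\}$.
Let $X$ be a metric space in which all distances are less than $\pi/2$.
Dividing~\eqref{eq:fv} by $C_x^2C_y^2$, we see that $T\colon X\to X$ is firmly
vicinal if and only if
\begin{align}
\begin{split}\label{eq:fv2}
 &\lambda(C_x)\bigl(C_x\cos d(Tx,Ty)-\cos d(x,Ty)\bigr)\\
 &\quad+\lambda(C_y)\bigl(C_y\cos d(Tx,Ty)-\cos d(y,Tx)\bigr)\geq0
\end{split}
\end{align}
for all $x,y\in X$. It is vicinal~\cite{Kohsaka} if it satisfies the weaker
inequality obtained by deleting the factors $C_x$ and $C_y$ in front of
$\cos d(Tx,Ty)$. The main quantity of this paper is
\begin{align*}
 P_n(x)=\prod_{k=0}^{n-1}\cos d(T^kx,T^{k+1}x),\qquad P_0(x)=1.
\end{align*}

\begin{lemma}[{\cite[Lemma~3.2, Corollary~4.3, and Theorem~4.5]{Kohsaka}}]
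\label{lem:Kohsaka}
Let $T$ be a firmly vicinal self-mapping of an admissible $\CAT(1)$ space $X$.
\begin{enumerate}
\item[(i)] If $x\in X$ and $p\in\Fix(T)$, then
$C_x\cos d(Tx,p)\geq\cos d(x,p)$. Hence $\{d(T^nx,p)\}$ is nonincreasing and
$P_n(x)\cos d(T^nx,p)\geq\cos d(x,p)$.
\item[(ii)] If $X$ is complete and $\Diam(X)<\pi/2$, then $\Fix(T)$ is nonempty.
\item[(iii)] If $X$ is complete and $\Fix(T)$ is nonempty, then every orbit of
$T$ is $\Delta$-convergent to a fixed point.
\end{enumerate}
\end{lemma}

The resolvent~\eqref{eq:resolvent} is well defined and firmly
vicinal~\cite[Theorems~4.2 and~4.6]{KK16}. The next inequality is essentially
contained in~\cite{KK16,KK17}. We include its short proof.

\begin{lemma}\label{lem:subgradient}
Let $f$ be a proper lower semicontinuous convex function on an admissible
complete $\CAT(1)$ space $X$. Let $x,v\in X$ with $f(v)<\infty$, and put
$u=R_fx$, $c=\cos d(x,u)$, and $\delta=d(u,v)$. Then
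\begin{align*}
 f(u)-f(v)\leq\frac{\delta}{\sin\delta}\,\lambda(c)
 \bigl(c\cos\delta-\cos d(x,v)\bigr),
\end{align*}
where $\delta/\sin\delta=1$ if $\delta=0$.
\end{lemma}

\begin{proof}
We may assume $\delta>0$. The function $\chi(t)=1/t-t$ is decreasing,
$\chi'=-\lambda$, and $\tan t\sin t=\chi(\cos t)$. Let $c(s)$ be the right-hand
side of~\eqref{eq:comparison} divided by $\sin\delta$. The minimality of $u$ and
the convexity of $f$ give
\begin{align*}
 f(u)+\chi(c)\leq f(z_s)+\chi\bigl(\cos d(x,z_s)\bigr)
 \leq f(u)+\frac s\delta\bigl(f(v)-f(u)\bigr)+\chi\bigl(c(s)\bigr).
\end{align*}
The two ends agree at $s=0$. Differentiating there, we get the assertion.
\end{proof}

For $\nu>0$, let $e_\nu(t)=\nu^{-1}e^{-t/\nu}$ if $t\geq0$ and $e_\nu(t)=0$
otherwise. The Fourier transform $\int e_\nu(t)e^{-i\xi t}\,dt$ of this
probability density is $(1+i\nu\xi)^{-1}$. Norms and inner products of functions
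are those of $L^2(\R)$.

\begin{lemma}\label{lem:density}
Let $g=e_{\nu_1}*\dots*e_{\nu_n}$ and $\sigma=(\nu_1^2+\dots+\nu_n^2)^{1/2}$.
Then
\begin{align*}
 \frac1{2\sqrt\pi\,\sigma}\leq\norm{g}^2\leq\frac1{2\sigma}
 \quad\textrm{and}\quad
 \int_0^\infty e^{-st}g(t)\,dt=\prod_{k=1}^n\frac1{1+s\nu_k}\quad(s\geq0).
\end{align*}
\end{lemma}

\begin{proof}
The inequalities follow from Plancherel's theorem and
\begin{align*}
 1+\sigma^2\xi^2\leq\prod_{k=1}^n(1+\nu_k^2\xi^2)\leq e^{\sigma^2\xi^2}.
\end{align*}
The identity is the product rule for Laplace transforms.
\end{proof}

\section{Continuity of firmly vicinal mappings}\label{sec:cont}

In this section, we show that $1/P_n(x)$ bounds the local Lipschitz constant of
$T^n$ at $x$. We begin with an inequality on the sphere.

\begin{lemma}\label{lem:sphere}
Let $x,u,v,y\in\S^2$ be such that $c=\ip xu$, $c'=\ip yv$, and $\ip uv$ are
positive. If
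\begin{align}\label{eq:sphere}
 \lambda(c)\bigl(c\ip uv-\ip xv\bigr)+\lambda(c')\bigl(c'\ip uv-\ip yu\bigr)\geq0,
\end{align}
then $cc'(1-\ip uv)\leq1-\ip xy$.
\end{lemma}

\begin{proof}
We may assume $u\neq v$. Write $c=\cos a$, $c'=\cos b$, and $\ip uv=\cos\delta$
with $a,b,\delta\in[0,\pi/2)$. Let $e$ be a unit vector orthogonal to $u$ and
$v$, and put
\begin{align*}
 u'=\frac{v-(\cos\delta)u}{\sin\delta},\qquad
 v'=\frac{u-(\cos\delta)v}{\sin\delta}.
\end{align*}
Then $\ip{u'}v=\ip{v'}u=\sin\delta$ and $\ip{u'}{v'}=-\cos\delta$. We can write
\begin{align*}
 x=cu-su'+s'e,\qquad y=c'v+tv'+t'e,
\end{align*}
where $s^2+s'^2=\sin^2a$ and $t^2+t'^2=\sin^2b$. In these terms,
\eqref{eq:sphere} says that
\begin{align}\label{eq:st}
 \lambda(c)s\geq\lambda(c')t.
\end{align}
Put $B=st$, $N=ct-c's$, and $E=1-\cos(a-b)$. We have
\begin{align*}
 \ip xy=cc'\cos\delta+N\sin\delta+B\cos\delta+s't',
\end{align*}
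and $s't'\leq\sin a\sin b-\abs B$ by the Cauchy--Schwarz inequality. Hence
\begin{align}\label{eq:EBN}
 1-\ip xy-cc'(1-\cos\delta)\geq E+\abs B-B\cos\delta-N\sin\delta.
\end{align}
If $N\leq0$, the right-hand side is nonnegative.

Suppose that $N>0$. Then $t>0$ or $s<0$. Interchanging $(x,u)$ and $(y,v)$
replaces $(c,c',s,t)$ by $(c',c,-t,-s)$ and preserves $B$, $N$, and $E$. So we
may assume $t>0$. By~\eqref{eq:st} and $N>0$, we have
$c\lambda(c)>c'\lambda(c')$, that is, $c<c'$. With $q=c/c'$, it follows that
\begin{align*}
 s\geq\frac{\lambda(c')}{\lambda(c)}\,t=\frac{1+c'^2}{1+c^2}\,q^2t\geq q^2t.
\end{align*}
Thus $B\geq q^2t^2$ and $0<N\leq qt(c'-c)$. Since
$(c'-c)^2+(\sin b-\sin a)^2=2E$, we obtain $N^2\leq2EB$. Therefore
\begin{align*}
 B\cos\delta+N\sin\delta\leq\sqrt{B^2+N^2}\leq B+E,
\end{align*}
and the right-hand side of~\eqref{eq:EBN} is again nonnegative.
\end{proof}

\begin{theorem}\label{thm:two-point}
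Let $T$ be a firmly vicinal self-mapping of an admissible $\CAT(1)$ space $X$.
Then $T$ is continuous, and
\begin{align}\label{eq:two-point}
 P_n(x)P_n(y)\bigl(1-\cos d(T^nx,T^ny)\bigr)\leq1-\cos d(x,y)
\end{align}
and $\Lip(T^n;x)\leq1/P_n(x)$ for all $x,y\in X$ and $n\in\N$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:four} to $x,Tx,Ty,y$. Lengthening the diagonals
preserves~\eqref{eq:fv2}, so the four points in $\S^2$
satisfy~\eqref{eq:sphere}. Lemma~\ref{lem:sphere} gives~\eqref{eq:two-point} for
$n=1$, and the general case follows by induction.

Fix $x$ and let $d(x,y)\leq C_x/4$. Then $\cos d(y,Tx)\geq3C_x/4$,
and~\eqref{eq:fv2} yields
\begin{align*}
 \lambda(C_y)\Bigl(\frac34C_x-C_y\Bigr)\leq\lambda(C_x).
\end{align*}
So either $C_y\geq C_x/4$ or $C_y^{-2}\leq2\lambda(C_x)/C_x$. Hence $C_y$ is
bounded away from zero near $x$, and~\eqref{eq:two-point} with $n=1$ shows that
$T$ is continuous at $x$. Consequently $P_n$ is continuous. The last assertion
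now follows from~\eqref{eq:two-point} applied to pairs of points near $x$.
\end{proof}

\begin{corollary}\label{cor:diam}
Let $T$ be a firmly vicinal self-mapping of a complete $\CAT(1)$ space $X$ with
$\Diam(X)\leq D<\pi/2$. Then $T^n$ is $(\sec D)$-Lipschitz for every $n\in\N$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:Kohsaka}, we have $P_n(x)\geq\cos D$. Hence
$\Lip(T^n;x)\leq\sec D$ for all $x$. Since $X$ is geodesic, the bound is global.
\end{proof}

The limit in Kohsaka's convergence theorem obeys the same inequality as a single
step.

\begin{theorem}\label{thm:limit}
Let $T$ be a firmly vicinal self-mapping of an admissible complete $\CAT(1)$
space $X$ with $\Fix(T)\neq\emptyset$, and let $Qx$ be the $\Delta$-limit of
$\{T^nx\}$. Then, for all $x,y\in X$,
\begin{align}\label{eq:limit}
 \cos d(x,Qx)\cos d(y,Qy)\bigl(1-\cos d(Qx,Qy)\bigr)\leq1-\cos d(x,y).
\end{align}
\end{theorem}

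\begin{proof}
Put $u=Qx$, $v=Qy$, and $\delta=d(u,v)$, and assume $\delta>0$. By
Lemma~\ref{lem:Kohsaka}, the distances from either orbit to $u$ and to $v$
converge, and the limits
\begin{align*}
 c=\lim_{n\to\infty}\cos d(T^nx,u),\qquad c'=\lim_{n\to\infty}\cos d(T^ny,v)
\end{align*}
are positive. Since $u$ minimizes $\limsup_nd(T^nx,\,\cdot\,)$, it follows
from~\eqref{eq:comparison} that
\begin{align*}
 c\sin\delta\geq c\sin(\delta-s)+\sin s\lim_{n\to\infty}\cos d(T^nx,v)
\end{align*}
for $0<s<\delta$. Letting $s\to0$, we get $\lim_n\cos d(T^nx,v)\leq c\cos\delta$.
In the same way, $\lim_n\cos d(T^ny,u)\leq c'\cos\delta$.

Apply Lemma~\ref{lem:four} to $T^nx,u,v,T^ny$ and take a convergent subsequence
of the resulting quadruples in $\S^2$. For the limit quadruple, both terms
of~\eqref{eq:sphere} are nonnegative. Thus Lemma~\ref{lem:sphere} gives
\begin{align*}
 cc'(1-\cos\delta)\leq\limsup_{n\to\infty}\bigl(1-\cos d(T^nx,T^ny)\bigr).
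\end{align*}
Multiply this by $\lim_nP_n(x)P_n(y)$. By~\eqref{eq:two-point}, the right-hand
side becomes at most $1-\cos d(x,y)$. By~(i) of Lemma~\ref{lem:Kohsaka}, we have
$c\lim_nP_n(x)\geq\cos d(x,u)$ and $c'\lim_nP_n(y)\geq\cos d(y,v)$. This
proves~\eqref{eq:limit}.
\end{proof}

\begin{remark}
These estimates are sharp. Let $x,y\in\S^2$ have the same latitude
$a\in(0,\pi/2)$ and longitudes differing by a small $\delta>0$. Let $u,v$ be their
nearest points on the equator and $X$ the convex hull of the four points. The
metric projection $T$ of $X$ onto $[u,v]$ is the resolvent of an indicator
function, and $T^n=Q=T$. Since $1-\cos d(x,y)=(1-\cos\delta)\cos^2a$, equality
holds in~\eqref{eq:two-point} and~\eqref{eq:limit}. As $\delta\to0$, we have
$\Diam(X)\to a$ and $d(u,v)/d(x,y)\to\sec a$. So the constant in
Corollary~\ref{cor:diam} cannot be lowered.
\end{remark}

The next example shows that firmness is needed even for continuity.

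\begin{example}
The self-mapping of the interval $[0,1]$ given by $T1=1/4$ and $Tx=0$ for $x<1$
is vicinal.
\end{example}

\begin{proof}
The defining inequality is trivial if $Tx=Ty$. Let $x<1$ and $y=1$. Since
$2\leq\lambda(C_z)\leq5$ for all $z$, we have
\begin{align*}
 \lambda(C_x)\Bigl(\cos\frac14-\cos\Bigl(x-\frac14\Bigr)\Bigr)
 +\lambda(C_y)\Bigl(\cos\frac14-\cos1\Bigr)\geq-\frac5{32}+\frac45>0,
\end{align*}
as required.
\end{proof}

\section{Upper bounds for the iterates}\label{sec:upper}

In this section, we estimate $P_n(x)$ from below without using a fixed point.
For a given point $x$, we use the notation
\begin{gather*}
 x_k=T^kx,\quad a_k=d(x_k,x_{k+1}),\quad c_k=\cos a_k,\quad\mu_k=\mu(c_k),
 \quad P_k=P_k(x),\\
 g_n=e_{\mu_0}*\dots*e_{\mu_{n-1}},\qquad
 \sigma_n=(\mu_0^2+\dots+\mu_{n-1}^2)^{1/2}
\end{gather*}
for $k\geq0$ and $n\geq1$. We also write $a=a_0$ and $\ell=\ell(a)$;
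see~\eqref{eq:gamma}. Note that $\sigma_n\leq\sqrt n/2$.

\begin{lemma}\label{lem:steps}
Let $X$ be a metric space in which all distances are less than $\pi/2$, $T$ a
firmly vicinal self-mapping of $X$, and $x\in X$. Then, for all $k\geq0$,
\begin{enumerate}
\item[(i)] $a_{k+1}\leq a_k$;
\item[(ii)] $c_k(1-c_{k+1}^2)\leq c_{k+1}^3$;
\item[(iii)] $c_k\geq1/4$ if $k\geq\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
The inequality~\eqref{eq:fv2} for $x_k$ and $x_{k+1}$ reads
\begin{align}\label{eq:consecutive}
 \lambda(c_{k+1})\sin^2a_{k+1}
 \leq\lambda(c_k)\bigl(c_kc_{k+1}-\cos d(x_k,x_{k+2})\bigr).
\end{align}
Since $d(x_k,x_{k+2})\leq a_k+a_{k+1}<\pi$, the right-hand side is at most
$\lambda(c_k)\sin a_k\sin a_{k+1}$. The function
$t\mapsto\lambda(\cos t)\sin t$ is strictly increasing on $[0,\pi/2)$, and~(i)
follows. Dropping the term $\cos d(x_k,x_{k+2})$ in~\eqref{eq:consecutive}, we get
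\begin{align*}
 c_k(1-c_{k+1}^2)\leq\frac{1+c_k^2}{1+c_{k+1}^2}\,c_{k+1}^3\leq c_{k+1}^3,
\end{align*}
which is~(ii). By~(i) and~(ii), we have $c_k\leq2c_{k+1}^3$. Hence, by induction,
\begin{align*}
 \log\frac1{c_k}\leq3^{-k}\log\sec a+\frac12\log2\leq3^{\ell-k}+\frac12\log2.
\end{align*}
Since $e\sqrt2<4$, this proves~(iii).
\end{proof}

The following lemma is the source of the exponent $1/4$.

\begin{lemma}\label{lem:key}
Under the assumptions of Lemma~\ref{lem:steps}, the following hold for all
$n\in\N$:
\begin{enumerate}
\item[(i)] $P_n^2\geq2\mu_0c_0^2/\sqrt{\pi n}$;
\item[(ii)] if $a\leq1/20$, then $P_n^2\geq1\big/\bigl(8\sqrt{\pi(1+25na^2)}\bigr)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $G(j,k)=P_jP_k\cos d(x_j,x_k)$. This array is symmetric and positive, and
$G(n,n)=P_n^2$. Multiplying~\eqref{eq:fv2} for $x_j$ and $x_k$ by
$\mu_j\mu_kP_{j+1}P_{k+1}$, we obtain
\begin{align}\label{eq:recursion}
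 (\mu_j+\mu_k)G(j+1,k+1)\geq\mu_kG(j,k+1)+\mu_jG(j+1,k)
\end{align}
for all $j,k\geq0$. We compare $G$ with exact solutions of this recursion. Let
$\varphi_0=1$ and let $\varphi_k$ be the Fourier transform of $g_k$ for $k\geq1$.
Since $\varphi_k(\xi)=(1+i\mu_k\xi)\varphi_{k+1}(\xi)$, we have
\begin{align}\label{eq:exact}
 (\mu_j+\mu_k)\varphi_{j+1}\overline{\varphi_{k+1}}
 =\mu_k\varphi_j\overline{\varphi_{k+1}}+\mu_j\varphi_{j+1}\overline{\varphi_k}.
\end{align}

To prove~(i), put $M(j,k)=2\mu_0c_0^2\ip{g_j}{g_k}$ for $j,k\geq1$.
By~\eqref{eq:exact} and Plancherel's theorem, $M$ satisfies~\eqref{eq:recursion}
with equality for $j,k\geq1$. Lemma~\ref{lem:density} gives
\begin{align*}
 M(1,k)=2c_0^2\prod_{m=0}^{k-1}\frac{\mu_0}{\mu_0+\mu_m}.
\end{align*}
In particular, $M(1,1)=c_0^2=G(1,1)$. By~\eqref{eq:recursion} with $j=0$ and the
positivity of $G$, we have $(\mu_0+\mu_k)G(1,k+1)\geq\mu_0G(1,k)$. Hence
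$G(1,k)\geq M(1,k)$ for all $k\geq1$. By symmetry and induction on $j+k$, it follows
that $G(j,k)\geq M(j,k)$ for all $j,k\geq1$. Therefore
\begin{align*}
 P_n^2\geq2\mu_0c_0^2\norm{g_n}^2\geq\frac{\mu_0c_0^2}{\sqrt\pi\,\sigma_n}
 \geq\frac{2\mu_0c_0^2}{\sqrt{\pi n}}.
\end{align*}

To prove~(ii), we may assume $a>0$. Put $L=1/(10a)$. The Fourier transform of
$t\mapsto4e^{-2\abs t/L}-e^{-\abs t/L}$ is
\begin{align*}
 W(\xi)=\frac{16L}{4+L^2\xi^2}-\frac{2L}{1+L^2\xi^2}
 \geq\frac{2L}{1+L^2\xi^2}\geq2Le^{-L^2\xi^2}.
\end{align*}
For $j,k\geq0$, put
\begin{align*}
 M'(j,k)=\frac1{2\pi}\int_\R W\varphi_j\overline{\varphi_k}\,d\xi.
\end{align*}
This array is real and symmetric, and it satisfies~\eqref{eq:recursion} with
equality. By Fourier inversion and Lemma~\ref{lem:density},
\begin{align*}
 M'(0,k)=4\prod_{m=0}^{k-1}\frac1{1+2\mu_m/L}-\prod_{m=0}^{k-1}\frac1{1+\mu_m/L}.
\end{align*}
Since $c_m\geq c_0\geq1/2$, we have $\mu_m\geq2/5$, and hence
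\begin{align*}
 \frac{1+2\mu_m/L}{1+\mu_m/L}=1+\frac{\mu_m}{L+\mu_m}
 \geq1+\frac{4a}{1+4a}\geq1+3a.
\end{align*}
If $ka>1$, then $(1+3a)^k>4$ and so $M'(0,k)\leq0$. If $ka\leq1$, then
$M'(0,k)\leq4$, while~(i) of Lemma~\ref{lem:steps} gives
\begin{align*}
 G(0,k)\geq(\cos a)^k\cos ka\geq\Bigl(1-\frac{ka^2}2\Bigr)\cos1
 \geq\frac{39}{40}\cos1>\frac12.
\end{align*}
Thus $8G(0,k)\geq M'(0,k)$ for all $k$, and induction gives $8G\geq M'$
everywhere. Consequently,
\begin{align*}
 8P_n^2\geq\frac1{2\pi}\int_\R2Le^{-(L^2+n/4)\xi^2}\,d\xi
 =\frac1{\sqrt{\pi(1+25na^2)}},
\end{align*}
which is~(ii).
\end{proof}

\begin{theorem}\label{thm:upper}
There is an absolute constant $K$ with the following property. Let $T$ be a firmly
vicinal self-mapping of an admissible $\CAT(1)$ space $X$. Let $x\in X$ and
$a=d(x,Tx)$, and let $r$ be the distance from $x$ to $\Fix(T)$, with $r=\pi/2$ if
$\Fix(T)$ is empty. Then~\eqref{eq:explicit} and
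\begin{align*}
 \Lip(T^n;x)\leq\min\{\sec r,\,K\Phi_n(a)\}
\end{align*}
hold for all $n\in\N$, where $\Phi_n$ is given by~\eqref{eq:Phi}.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:two-point}, it suffices to bound $1/P_n$. The
bound~\eqref{eq:explicit} follows from~(i) of Lemma~\ref{lem:key}, and the bound
$\sec r$ from~(i) of Lemma~\ref{lem:Kohsaka}. It remains to show that
$1/P_n\lesssim\Phi_n(a)$. If $a\leq1/20$, then $\ell\leq1/2$, so $n-\ell\geq n/2$
and~(ii) of Lemma~\ref{lem:key} gives the claim.

Let $a>1/20$ and let $m$ be the number of indices $k<n$ with $c_k\leq1/2$. By
Lemma~\ref{lem:steps}, these indices are $0,\dots,m-1$, and
\begin{align*}
 c_{k-1}\leq\frac{c_k}3\quad\textrm{and}\quad
 \log\frac1{c_k}\leq\frac13\log\frac1{c_{k-1}}+\frac23c_k^2
\end{align*}
for $1\leq k<m$. The first inequality gives $\sum_{k<m}c_k^2\leq9/32$. Iterating
the second one, summing over $k$, and using $\gamma_m=\sum_{k<m}3^{-k}$, we get
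\begin{align*}
 \log\frac1{P_m}\leq\gamma_m\log\sec a+\sum_{k<m}c_k^2.
\end{align*}
Hence $1/P_m\leq2(\sec a)^{\gamma_m}$. This proves the claim if $m=n$.

If $m<n$, then $c_m>1/2$, and~(i) of Lemma~\ref{lem:key} for the initial point
$x_m$ gives $P_m/P_n\lesssim(n-m)^{1/4}$. Since $\gamma_n-\gamma_m\geq3^{-m}$ and
$\log\sec a=3^\ell-1$, we have
\begin{align*}
 (\sec a)^{\gamma_n-\gamma_m}\geq1+3^{-m}(3^\ell-1)\geq3^{(\ell-m)_+}
 \geq1+(\ell-m)_+.
\end{align*}
It follows that
\begin{align*}
 n-m\leq(n-\ell)_++(\ell-m)_+
 \leq\bigl(1+(n-\ell)_+\bigr)(\sec a)^{\gamma_n-\gamma_m}.
\end{align*}
Therefore
$1/P_n\lesssim(\sec a)^{\gamma_n}(1+(n-\ell)_+)^{1/4}\lesssim\Phi_n(a)$, where the
last step uses $a>1/20$.
\end{proof}

Since $\cos t\leq e^{-t^2/2}$ on $[0,\pi/2]$, Lemmas~\ref{lem:steps}
and~\ref{lem:key} also give a quantitative form
of~\cite[Lemma~3.2~(iv)]{Kohsaka} in which no fixed point is assumed.

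\begin{corollary}\label{cor:energy}
Under the assumptions of Lemma~\ref{lem:steps},
\begin{align*}
 n\,a_{n-1}^2\leq\sum_{k=0}^{n-1}a_k^2\leq\frac12\log(\pi n)+3\log\sec a
\end{align*}
for all $n\in\N$. In particular, $a_n\to0$.
\end{corollary}

For resolvents, the decrease of the function values prevents any growth in $n$.

\begin{theorem}\label{thm:resolvent}
Let $f$ be a proper lower semicontinuous convex function on an admissible complete
$\CAT(1)$ space $X$. Then
\begin{align*}
 \Lip(R_f^n;x)\leq6\bigl(\sec d(x,R_fx)\bigr)^{\sqrt2}
\end{align*}
for all $x\in X$ and $n\in\N$.
\end{theorem}

\begin{proof}
We use the above notation for $T=R_f$ and show that $P_n\geq c_0^{\sqrt2}/6$.
Let $1\leq k<n$. Lemma~\ref{lem:subgradient} for the point $x_k$ and $v=x_k$ gives
\begin{align*}
 f(x_k)-f(x_{k+1})\geq\lambda(c_k)a_k\sin a_k\geq0.
\end{align*}
The same lemma for $x_k$ and $v=x_n$ then gives
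$\cos d(x_k,x_n)\leq c_k\cos d(x_{k+1},x_n)$. Hence $c_0\cos d(x_1,x_n)\leq P_n$.
By the triangle inequality, we also have
$c_0\cos d(x_1,x_n)-\cos d(x_0,x_n)\leq\sin a_0$. So Lemma~\ref{lem:subgradient}
for $x_0$ and $v=x_n$ yields
\begin{align}\label{eq:descent}
 \sum_{k=1}^{n-1}\lambda(c_k)a_k\sin a_k\leq f(x_1)-f(x_n)
 \leq\frac\pi2\lambda(c_0)\min\{\sin a_0,P_n\}.
\end{align}
Note that $4\log\sec t\leq2t\tan t\leq\lambda(\cos t)\,t\sin t$ on $[0,\pi/2)$. If
$a_0\leq\pi/4$, then~\eqref{eq:descent} gives $\log(c_0/P_n)\leq3\pi/(8\sqrt2)<1$.
Thus
\begin{align}\label{eq:short}
 P_n\geq\frac14\quad\textrm{whenever}\quad a_0\leq\frac\pi4.
\end{align}

We now argue by induction on $n$, for all initial points simultaneously. The case
$n=1$ is clear. Let $n\geq2$. If $a_1\leq\pi/4$, then~\eqref{eq:short} for the
initial point $x_1$ gives $P_n\geq c_0/4$. If $a_1>\pi/4$, then the term $k=1$
of~\eqref{eq:descent} and the induction hypothesis at $x_1$ give, respectively,
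\begin{align*}
 P_n\geq\frac{c_0^2}{4\sqrt2\,c_1^2}\geq\frac{c_0^2}{6c_1^2}
 \quad\textrm{and}\quad P_n\geq\frac{c_0c_1^{\sqrt2}}6.
\end{align*}
The geometric mean of these two bounds with weights $\sqrt2-1$ and $2-\sqrt2$ is
$c_0^{\sqrt2}/6$. Theorem~\ref{thm:two-point} completes the proof.
\end{proof}

\section{Mappings attaining the bounds}\label{sec:lower}

In this section, we show that Theorem~\ref{thm:upper} is optimal in $n$, $a$, and
$r$ simultaneously.

\begin{theorem}\label{thm:lower}
There is an absolute constant $K$ with the following property. If
$0<a<r\leq\pi/2$, then there exist an admissible closed convex subset $X$ of a
Hilbert sphere, a firmly vicinal self-mapping $T$ of $X$, and $x\in X$ such that
$d(x,Tx)=a$ and
\begin{align}\label{eq:lower}
 \Lip(T^n;x)=\frac1{P_n(x)}\geq K^{-1}\min\{\sec r,\,\Phi_n(a)\}
\end{align}
for all $n\in\N$. Moreover, the following hold.
\begin{enumerate}
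\item[(i)] If $r<\pi/2$, then $\Diam(X)<\pi/2$, $T$ has exactly one fixed point
$p$, $d(x,p)=r$, and $\Lip(T^n;x)\to\sec r$.
\item[(ii)] If $r=\pi/2$, then $T$ has no fixed point and
\begin{align*}
 \lim_{n\to\infty}\frac{\Lip(T^n;x)}{(\pi n)^{1/4}}
 =\Bigl(\frac{1+\cos^2a}{2\cos^3a}\Bigr)^{1/2}
 \Bigl(\frac{\sin a\,(1+\sin a)}2\Bigr)^{1/2}.
\end{align*}
\end{enumerate}
\end{theorem}

\begin{proof}
We first define the mapping. Let $H=\R\oplus L^2(\R)$ and put
\begin{align*}
 J_\nu(\alpha,h)=(\alpha,e_\nu*h)
\end{align*}
for $\nu>0$. Then $J_\nu=(I+\nu A)^{-1}$, where $A(\alpha,h)=(0,h')$ is a
skew-symmetric operator with domain $\R\oplus W^{1,2}(\R)$. On the second
component, $J_\nu$ is the Fourier multiplier $(1+i\nu\xi)^{-1}$. Hence $J_\nu$ is
injective and depends smoothly on $\nu>0$ in the operator norm. Further,
$\norm{J_\nu z}$ is nonincreasing in $\nu$ and tends to $\norm z$ as $\nu\to0$.
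For $z\neq0$, the function
\begin{align*}
 \nu\mapsto\nu-\mu\bigl(\norm{J_\nu z}/\norm z\bigr)
\end{align*}
is therefore negative near $0$, is nonnegative at $1/2$, and has derivative at
least $1$. So it has a unique zero $\nu(z)$, which is a $C^1$ function of $z$ by the
implicit function theorem. We define a $C^1$ mapping $T\colon H\setminus\{0\}\to S_H$
by
\begin{align}\label{eq:T}
 Tz=\frac{J_{\nu(z)}z}{\norm{J_{\nu(z)}z}}.
\end{align}
Note that $T(tz)=Tz$ for $t>0$.

Let $z\in S_H$. Then $z=\norm{J_{\nu(z)}z}(Tz+\nu(z)ATz)$. Taking the inner product
with $Tz$, we get $C_z=\ip z{Tz}=\norm{J_{\nu(z)}z}$. Thus $\nu(z)=\mu(C_z)$ and
\begin{align*}
 \lambda(C_z)(C_zTz-z)=-ATz.
\end{align*}
Consequently, for $y,z\in S_H$, the left-hand side of~\eqref{eq:fv2} equals
\begin{align*}
 -\ip{ATy}{Tz}-\ip{ATz}{Ty}=0.
\end{align*}
If $z=(\alpha,h)$ is a fixed point, then $\norm{J_{\nu(z)}z}=\norm z$, which forces
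$h=0$.

We next define the space. Put
\begin{align*}
 w=\mu(\cos a)\,\frac{\sin r-\sin a}{\sin a}>0.
\end{align*}
Let $V$ be the set of all $h\in L^2(\R)$ having a representative for which
$t\mapsto e^{t/w}h(t)$ is nonnegative and nondecreasing. This is a convex cone
which is invariant under convolution with each $e_\nu$. It is closed, as one sees
by passing to almost everywhere convergent subsequences. It contains $e_b$ for all
$b\geq w$, and hence also $e_w*e_w$. A nonzero element of $V$ is positive for all
large $t$, so any two nonzero elements of $V$ have a positive inner product. Put
\begin{align*}
 Y=\begin{cases}
 \{(\alpha,h)\in\R\times V:\norm h\leq2\alpha\tan r\}&(r<\pi/2);\\
 \{0\}\times V&(r=\pi/2),
 \end{cases}
\end{align*}
and $X=Y\cap S_H$. The set $Y$ is a closed convex cone invariant under each
$J_\nu$. Thus $X$ is an admissible complete $\CAT(1)$ space and $T$ is a firmly
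vicinal self-mapping of $X$. If $r<\pi/2$, then the first coordinate is bounded
away from zero on $X$, so $\Diam(X)<\pi/2$, and the only fixed point in $X$ is
$p=(1,0)$. If $r=\pi/2$, there is no fixed point in $X$.

Since $\norm{e_w*e_w}^2=1/(4w)$, the point
\begin{align*}
 x=\bigl(\cos r,\;2\sqrt w\,(\sin r)\,e_w*e_w\bigr)
\end{align*}
belongs to $X$, and $d(x,p)=r$ if $r<\pi/2$. We use the identity
\begin{align}\label{eq:integral}
 \int_\R\frac{d\xi}{(1+w^2\xi^2)(1+\nu^2\xi^2)}=\frac\pi{w+\nu}.
\end{align}
Differentiating it with respect to $w$, we obtain
\begin{align*}
 1-\norm{J_\nu x}^2=\frac{2w\sin^2r}\pi
 \int_\R\frac{\nu^2\xi^2\,d\xi}{(1+w^2\xi^2)^2(1+\nu^2\xi^2)}
 =\Bigl(\frac{\nu\sin r}{w+\nu}\Bigr)^2.
\end{align*}
For $\nu=\mu(\cos a)$, this equals $\sin^2a$ by the choice of $w$. Hence
$\nu(x)=\mu(\cos a)$ and $d(x,Tx)=a$. From now on we use the notation of
Section~\ref{sec:upper}.

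We now prove the equality in~\eqref{eq:lower}. The unit vectors
$v_b=(0,\sqrt{2b}\,e_b)$ tend weakly to $0$ as $b\to\infty$,
and~\eqref{eq:integral} gives
\begin{align*}
 \norm{J_\nu v_b-v_b}^2=\frac\nu{b+\nu}\to0
\end{align*}
for each $\nu>0$. By~\eqref{eq:T}, the derivative $DT(z)$ at $z\in S_H$ is the sum
of $J_{\nu(z)}/C_z$ and a bounded operator of rank at most two. Hence
$\norm{DT(z)v_b-v_b/C_z}\to0$, and the chain rule gives
\begin{align}\label{eq:derivative}
 \lim_{b\to\infty}\norm{D(T^n)(x)v_b-v_b/P_n}=0
\end{align}
for each $n$. Fix $b\geq w$. For small $\varepsilon>0$, the vector
$x+\varepsilon v_b$ lies in $Y$. Its normalization $y_\varepsilon\in X$ satisfies
$d(x,y_\varepsilon)\leq\varepsilon+o(\varepsilon)$ and
\begin{align*}
 d(T^nx,T^ny_\varepsilon)\geq\norm{T^n(x+\varepsilon v_b)-T^nx}
 =\varepsilon\norm{D(T^n)(x)v_b}+o(\varepsilon).
\end{align*}
By~\eqref{eq:derivative}, we conclude that $\Lip(T^n;x)\geq1/P_n$. The reverse
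inequality is Theorem~\ref{thm:two-point}.

We turn to the inequality in~\eqref{eq:lower}. Since
$P_kx_k=J_{\mu_{k-1}}\cdots J_{\mu_0}x$, Lemma~\ref{lem:density} gives
\begin{align}\label{eq:Pk}
 P_k^2=\cos^2r+4w\sin^2r\,\norm{e_w*e_w*g_k}^2
 \leq\cos^2r+\frac{2w}{\sqrt{2w^2+\sigma_k^2}}
\end{align}
for all $k\in\N$. If $P_n^2\leq2\cos^2r$, then $\sec r\leq\sqrt2/P_n$ and we are
done. Otherwise, since $\{P_k\}$ is nonincreasing, \eqref{eq:Pk} implies that
\begin{align}\label{eq:Pk2}
 P_k^2\leq\frac{4w}{\sqrt{2w^2+\sigma_k^2}}\qquad(1\leq k\leq n).
\end{align}
We deduce from this that $P_n\Phi_n(a)\lesssim1$.

Suppose that $a\leq\pi/3$. Then $w\leq1/(2\sin a)\leq1/a$. By
Lemma~\ref{lem:steps}, we have $\mu_k\geq2/5$ for all $k$, so
$\sigma_n^2\geq4n/25$. Hence~\eqref{eq:Pk2} gives $P_n^2\leq10(1+na^2)^{-1/2}$.
This suffices, because $\Phi_n(a)\leq2^{3/2}(1+na^2)^{1/4}$.

Suppose that $a>\pi/3$. Then
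\begin{align*}
 w\leq\frac{\mu_0c_0^2}{\sin a\,(1+\sin a)}\leq c_0^3,
\end{align*}
so $P_k^2\leq4c_0^3/\sigma_k$ for $1\leq k\leq n$. Since
$\sigma_k\geq\mu_{k-1}\geq c_{k-1}/2=P_k/(2P_{k-1})$, we get
$P_k\leq2c_0P_{k-1}^{1/3}$. As $\gamma_k=1+\gamma_{k-1}/3$, it follows that
\begin{align*}
 P_n\leq(2c_0)^{\gamma_n}\leq2^{3/2}c_0^{\gamma_n}.
\end{align*}
This suffices if $n\leq\ell+2$. If $n>\ell+2$, then at least $(n-\ell)/2$ indices
$k<n$ satisfy $k\geq\ell$, and $\mu_k\geq1/8$ for these indices by~(iii) of
Lemma~\ref{lem:steps}. Hence $\sqrt{n-\ell}\lesssim\sigma_n$ and
\begin{align*}
 P_n\lesssim c_0^{3/2}(n-\ell)^{-1/4}\leq c_0^{\gamma_n}(n-\ell)^{-1/4}
 \lesssim\frac1{\Phi_n(a)}.
\end{align*}
This completes the proof of~\eqref{eq:lower}.

We finally compute the limits. Since $\sigma_n\geq\mu_0\sqrt n$, it follows
from~\eqref{eq:Pk} that $P_n\to\cos r$. This proves~(i). If $r=\pi/2$,
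then~\eqref{eq:Pk} and the substitution $\xi=s/\sqrt n$ in Plancherel's formula give
\begin{align*}
 \sqrt n\,P_n^2=\frac{2w}\pi\int_\R\Bigl(1+\frac{w^2s^2}n\Bigr)^{-2}
 \prod_{k=0}^{n-1}\Bigl(1+\frac{\mu_k^2s^2}n\Bigr)^{-1}ds.
\end{align*}
By Corollary~\ref{cor:energy}, we have $\mu_k\to1/2$. So the integrand tends to
$e^{-s^2/4}$, and it is dominated by $(1+\mu_0^2s^2)^{-1}$. Therefore
\begin{align*}
 \lim_{n\to\infty}\sqrt{\pi n}\,P_n^2=4w
 =\frac{2\cos^3a}{1+\cos^2a}\cdot\frac2{\sin a\,(1+\sin a)},
\end{align*}
which proves~(ii).
\end{proof}

\begin{corollary}
The number $\pi$ in~\eqref{eq:explicit} and the coefficient $1/2$ in
Corollary~\ref{cor:energy} cannot be replaced by smaller numbers, even for
admissible closed convex subsets of a Hilbert sphere.
\end{corollary}

\begin{proof}
The last factor in~(ii) of Theorem~\ref{thm:lower} tends to $1$ as $a\to\pi/2$.
This proves the first assertion. In each of those examples, $a_k\to0$ and hence
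$a_k^2/\log(1/c_k^2)\to1$. Thus $\sum_{k<n}a_k^2$ is asymptotic to
$\log(1/P_n^2)$, which is asymptotic to $\frac12\log n$.
\end{proof}

\begin{remark}
Polynomial growth depends on the restriction on distances, which entered
Lemma~\ref{lem:key} through the positivity of $G$. Indeed, let $A$ be a nonzero
skew-symmetric $3\times3$ matrix and $J_\nu=(I+\nu A)^{-1}$. Then~\eqref{eq:T}
defines a mapping of the whole sphere $\S^2$ which satisfies~\eqref{eq:fv2} with
equality. It rotates the great circle orthogonal to $\ker A$ through some angle
$a>0$, and along this circle its derivative multiplies $\ker A$ by $\sec a$. Hence
$\Lip(T^n;x)\geq(\sec a)^n$ at each point $x$ of the circle.
\end{remark}

\section{Bounds in $\CAT(\kappa)$ spaces with a positive $\kappa$}
\label{sec:kappa}

Let $\kappa>0$. A metric space $(X,d)$ is a $\CAT(\kappa)$ space with all distances
less than $\pi/(2\sqrt\kappa)$ exactly when $(X,\sqrt\kappa\,d)$ is an admissible
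$\CAT(1)$ space. A self-mapping of $X$ is firmly $\kappa$-vicinal in the sense
of~\cite[Section~5]{Kohsaka} exactly when it is firmly vicinal for the metric
$\sqrt\kappa\,d$. Rescaling does not change Lipschitz constants, so
Theorems~\ref{thm:upper} and~\ref{thm:lower} take the following form.

\begin{corollary}
There is an absolute constant $K$ such that the following hold for every $\kappa>0$.
\begin{enumerate}
\item[(i)] Let $X$ be a $\CAT(\kappa)$ space with all distances less than
$\pi/(2\sqrt\kappa)$, $T$ a firmly $\kappa$-vicinal self-mapping of $X$, and
$x\in X$. Let $a=d(x,Tx)$ and let $r$ be the distance from $x$ to $\Fix(T)$, with
$r=\pi/(2\sqrt\kappa)$ if $\Fix(T)$ is empty. Then, for all $n\in\N$,
\begin{align*}
 \Lip(T^n;x)\leq\min\bigl\{\sec(\sqrt\kappa\,r),\,K\Phi_n(\sqrt\kappa\,a)\bigr\}.
\end{align*}
\item[(ii)] Whenever $0<a<r\leq\pi/(2\sqrt\kappa)$, there are $X$, $T$, and $x$ as
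in~\textup{(i)} with these values of $a$ and $r$ such that $X$ is complete and, for
all $n\in\N$,
\begin{align*}
 \Lip(T^n;x)\geq K^{-1}\min\bigl\{\sec(\sqrt\kappa\,r),\,\Phi_n(\sqrt\kappa\,a)\bigr\}.
\end{align*}
\end{enumerate}
\end{corollary}

In particular, if only the first step $a$ is prescribed and
$0<\sqrt\kappa\,a\leq1$, then the largest possible value of $\Lip(T^n;x)$ is
$(1+\kappa na^2)^{1/4}$ up to an absolute factor.

\end{document}
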